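\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ec}{\varepsilon_{\mathrm{crit}}}
\newcommand{\Dub}{\Delta^{\mathrm{ub}}}
\newcommand{\Phim}{\Phi^{\mathrm{m}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for a Derivative-Free Multiobjective Trust Region Method Using Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berkemeier and Peitz proved that their derivative-free multiobjective trust region method drives a measure of Pareto criticality to zero along the whole sequence of iterates. We give a short, self-contained proof of this theorem. The predicted reductions, including those of steps that lead to a smaller radius, form a convergent series. Each of them bounds the change of the squared criticality measure in its iteration. Hence the measure converges, and the iterations that reduce the radius show that the limit is zero. The proof covers unconstrained and convexly constrained problems and all admissible parameters, including acceptance by simple decrease and a radius that is never enlarged. For the variant without a criticality step, we show that the conclusion holds if the acceptance threshold is positive and can fail if it is zero.
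\end{abstract}

\noindent\textbf{Keywords:} multiobjective optimization; trust region methods; derivative-free optimization; global convergence; bounded variation

\section{Introduction}

When several objectives are to be minimized and some of them are expensive black boxes, it is natural to compute steps from surrogate models inside a trust region. The basic guarantee for such a method is that a criticality measure $\varpi$, which plays the role of the gradient norm, tends to zero along the iterates $x_t$. Berkemeier and Peitz \cite[Theorem~6]{BP} established this for general fully linear models, with or without convex constraints, extending the multiobjective methods of \cite{VOS,TE}. Their convergence section reaches the theorem through eight lemmata, two corollaries and two intermediate theorems. It treats finitely and infinitely many successful iterations separately and proves $\liminf_t\varpi(x_t)=0$ first. It then rules out a positive upper limit by means of two interlaced subsequences.

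We know of no other proof for this algorithm. For scalar methods, the following arguments are available:
\begin{itemize}
\item In \cite{CSV}, on which the proof in \cite{BP} is modeled, and in \cite{HR}, the lower limit is upgraded to a limit by the classical subsequence argument \cite[Theorem~6.4.6]{CGT}. The variants in \cite[Theorem~4.6]{NW} and \cite{BSV} likewise measure how far the iterates travel while the gradient is large. The recent framework \cite{RB} also relies on the classical upgrade.
\item In \cite{CLR}, the limit is obtained directly, but for a modified method whose radius is tied to the gradient norm.
\item In \cite{GRVZ}, the squared radii are shown to be summable. In \cite{CMS}, this property is derived from a potential that combines the objective value with the squared radius.
\item In \cite[Theorem~2]{DSFK}, the same potential is used for a derivative-free envelope method. This is the shortest related argument we know, and the closest to ours. The gradient is shown to be small when the radius is reduced. Every index is then paired with the next reduction, and the path between the two is bounded by a geometric sum. This last step requires the radius to grow by a fixed factor whenever it is not reduced, which the method of \cite{BP} does not guarantee.
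\end{itemize}

Our contribution is a proof that needs no such pairing of indices and no estimate of a path. Write $\varpi_t=\varpi(x_t)$ and let $\Delta_t$ be the radius. The known potential controls more than $\sum\Delta_t^2$: it controls the predicted reductions, and with them $\sum(\varpi_t+\Delta_t)\Delta_t$. Since $\varpi$ has a Lipschitz constant $L$, we also have
\[
|\varpi_{t+1}^2-\varpi_t^2|\le L\Delta_t\,(2\varpi_t+L\Delta_t).
\]
So the series that sends the radius to zero also makes $\varpi_t$ converge, and it only remains to read off the limit.

We take the potential from \cite{CMS}, and the single-iteration estimates are standard \cite{CSV}. Passing to a power of a quantity to obtain bounded variation is a device known from a variant of Barb\u{a}lat's lemma \cite{Tao}; a related statement for sequences appears in \cite{AIS}. We have not seen this device applied to trust region methods. All references serve as attribution only, and every estimate that we use is proved below.

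Section~\ref{sec:crit} introduces the criticality measure, and Section~\ref{sec:algo} states the algorithm. Section~\ref{sec:conv} contains the convergence proof and its extension to the variant without a criticality step. Section~\ref{sec:ex} shows by an example that the extra hypothesis in this extension is needed, and Section~\ref{sec:concl} concludes.

\section{Criticality in Multiobjective Optimization}\label{sec:crit}

The task is to minimize $f=(f_1,\dots,f_k)$ over a nonempty set $\X\subseteq\R^n$. We write $\norm{\cdot}$ for the maximum norm and for the matrix norm it induces.

\begin{assumption}\label{as:X}
The set $\X$ is compact and convex, or it is all of $\R^n$.
\end{assumption}

\begin{assumption}\label{as:f}
The map $f$ is $C^1$ on a neighborhood of $\X$, and its Jacobian $Df$ is Lipschitz on $\X$ with constant $L_f$.
\end{assumption}

\begin{definition}
For $x\in\X$ and $A\in\R^{k\times n}$, let
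\begin{equation}\label{eq:omega}
\omega(x,A)=\max\Bigl\{\min_{\ell}\,(-Ad)_\ell \;:\; x+d\in\X,\ \norm d\le1\Bigr\},
\qquad \varpi(x,A)=\min\{1,\omega(x,A)\}.
\end{equation}
We abbreviate $\omega(x)=\omega(x,Df(x))$ and $\varpi(x)=\varpi(x,Df(x))$.
\end{definition}

The measure $\omega$ goes back to \cite{FS}. It is nonnegative because $d=0$ is admissible. It vanishes exactly when no feasible direction is a descent direction for all objectives, that is, when $x$ is \emph{Pareto critical}.

\begin{lemma}\label{lem:lip}
Let Assumptions~\ref{as:X} and~\ref{as:f} hold.
\begin{enumerate}
\item[(a)] $|\varpi(x,A)-\varpi(x,A')|\le\norm{A-A'}$ for all $x\in\X$ and all $A,A'$.
\item[(b)] There is an $L$ with $|\varpi(x)-\varpi(y)|\le L\norm{x-y}$ for all $x,y\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truncation at $1$ does not increase differences, so it suffices to treat $\omega$. Replacing $(A,d)$ by $(A',d')$ changes the inner minimum in \eqref{eq:omega} by at most $\norm{Ad-A'd'}$. With $d'=d$ this gives (a). If $\X=\R^n$, then $\omega(x,A)$ does not depend on $x$, and (b) follows.

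If $\X$ is compact, we rescale the direction as in \cite[Appendix~A.1]{BP}. Put $G=\max_{\X}\norm{Df}$ and $r=\norm{x-y}$, let $d$ attain $\omega(x)$, and set $d'=(x+d-y)/(1+r)$. Then $\norm{d'}\le1$, and $y+d'$ lies between $y$ and $x+d$, hence in $\X$. Moreover, $\norm{d'-d}\le\norm{x-y-rd}\le 2r$. Therefore
\[
\omega(x)\le\omega(y,Df(x))+2Gr\le\omega(y)+(L_f+2G)\,r,
\]
and $x$ and $y$ may be interchanged.
\end{proof}

\section{Surrogate Models and the Algorithm}\label{sec:algo}

\subsection{Fully Linear Models}

Trust regions are the convex sets $B(x;\delta)=\{y\in\X:\norm{y-x}\le\delta\}$. Fix constants $\epsilon,\dot\epsilon>0$.

\begin{definition}
A $C^1$ model $m\colon\R^n\to\R^k$ is \emph{fully linear} on $B(x;\delta)$ if
\[
\norm{f(y)-m(y)}\le\epsilon\delta^2
\quad\text{and}\quad
\norm{Df(y)-Dm(y)}\le\dot\epsilon\delta
\qquad\text{for all }y\in B(x;\delta).
\]
\end{definition}

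\begin{assumption}\label{as:improve}
An improvement procedure is available. On any fixed trust region, finitely many of its steps yield a model that is known to be fully linear there.
\end{assumption}

\subsection{The Trust Region Iteration}

Iteration $t$ starts from a point $x_t$ and a tentative radius $\Delta_t^*$, and it settles on a model $m_t$ and a radius $\Delta_t\le\Delta_t^*$. We use the notation
\[
\Phi=\max_\ell f_\ell,\qquad
\Phim_t=\max_\ell m_{t,\ell},\qquad
B_t=B(x_t;\Delta_t),\qquad
g_t=\varpi\bigl(x_t,Dm_t(x_t)\bigr).
\]
Thus $g_t$ is the model counterpart of $\varpi_t=\varpi(x_t)$. It is recomputed whenever $m_t$ changes.

\begin{algo}[{\cite[Algorithm~1]{BP}}]\label{alg}
The parameters satisfy
\begin{gather*}
\ec>0,\qquad \mu>\beta>0,\qquad 0<\alpha<1,\\
0\le\nu_+\le\nu_{++}<1,\qquad \nu_{++}>0,\qquad
0<\gamma_{\downdownarrows}\le\gamma_\downarrow<1\le\gamma_\uparrow .
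\end{gather*}
Given $x_0\in\X$ and $0<\Delta_0^*\le\Dub<\infty$, repeat for $t=0,1,\dots$:
\begin{enumerate}
\item \emph{Model.} If iteration $t-1$ was model-improving, obtain $m_t$ from $m_{t-1}$ by one or more improvement steps. Otherwise build a new model $m_t$.

\item \emph{Criticality step.} Set $\Delta_t=\Delta_t^*$ if $g_t\ge\ec$, or if $m_t$ is known to be fully linear on $B(x_t;\Delta_t^*)$ and $\Delta_t^*\le\mu g_t$. Otherwise call the \emph{criticality routine}: for $\delta=\Delta_t^*,\alpha\Delta_t^*,\alpha^2\Delta_t^*,\dots$, make $m_t$ fully linear on $B(x_t;\delta)$, until $\delta\le\mu g_t$. Then set
\begin{equation}\label{eq:reset}
\Delta_t=\min\bigl\{\max\{\delta,\beta g_t\},\,\Delta_t^*\bigr\}.
\end{equation}
Call $m_t$ \emph{certified} if it is known to be fully linear on $B_t$ or comes from the routine.

\item \emph{Trial point.} Choose $x_t^+\in B_t$. Compute the predicted reduction and the ratio
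\[
p_t=\Phim_t(x_t)-\Phim_t(x_t^+),\qquad
\rho_t=\frac{\Phi(x_t)-\Phi(x_t^+)}{p_t}\qquad(\rho_t=0\text{ if }p_t=0).
\]

\item \emph{Update.} The iteration is of one of three types.
\begin{itemize}
\item \emph{Successful}, if $\rho_t\ge\nu_{++}$. Set $x_{t+1}=x_t^+$ and choose $\Delta_{t+1}^*\in[\Delta_t,\min\{\gamma_\uparrow\Delta_t,\Dub\}]$.
\item \emph{Contracting}, if $\rho_t<\nu_{++}$ and $m_t$ is certified. Set $x_{t+1}=x_t^+$ if $\rho_t\ge\nu_+$, and $x_{t+1}=x_t$ otherwise. Choose $\Delta_{t+1}^*\in[\gamma_{\downdownarrows}\Delta_t,\gamma_\downarrow\Delta_t]$.
\item \emph{Model-improving}, otherwise. Set $x_{t+1}=x_t$ and $\Delta_{t+1}^*=\Delta_t$.
\end{itemize}
\end{enumerate}
\end{algo}

\begin{remark}
The contracting iterations are those called acceptable or inacceptable in \cite{BP}. That paper prescribes the largest allowed radius after certain successful iterations; we permit any choice. It also counts the output of the routine as fully linear on $B_t$, by a lemma on enlarged regions, so that its ``fully linear'' iterations are our certified ones. We do not need that lemma. We only use that a certified model is fully linear on $B(x_t;\delta)$ for some $\delta\le\Delta_t$, which is clear from \eqref{eq:reset}.
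\end{remark}

\section{Convergence}\label{sec:conv}

\subsection{Assumptions and Notation}

Three more hypotheses of \cite{BP} are required.

\begin{assumption}\label{as:bdd}
The function $\Phi$ is bounded below on $\X$.
\end{assumption}

\begin{assumption}\label{as:hess}
The models are $C^2$, and there is an $H>0$ such that $\norm{\nabla^2m_{t,\ell}}_F\le H$ on $B_t$ for all $t$ and $\ell$.
\end{assumption}

\begin{assumption}\label{as:sd}
There are constants $\kappa\in(0,1)$ and $c>0$ such that, for all $t$,
\begin{equation}\label{eq:sd}
p_t\ge\kappa\,g_t\min\Bigl\{\frac{g_t}{cH},\,\Delta_t\Bigr\}.
\end{equation}
\end{assumption}

Our Assumptions~\ref{as:X}--\ref{as:sd} correspond, in this order, to Assumptions 1, 6, 7, 5, 3 and 8 of \cite{BP}. Theorem~6 of \cite{BP} also lists its Assumption~4, which we need only in Section~\ref{sec:nocrit}.

We write $u_t\lesssim v_t$ if $u_t\le Cv_t$ with a constant $C>0$ that does not depend on $t$. We say that iteration $t$ \emph{reduces the radius} if it is contracting or if $\Delta_t<\Delta_t^*$. In both cases $m_t$ is certified.

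\subsection{Convergence of Algorithm~\ref{alg}}

By Lemma~\ref{lem:lip}(a),
\begin{equation}\label{eq:err}
\varpi_t\le g_t+\dot\epsilon\delta
\qquad\text{whenever $m_t$ is fully linear on $B(x_t;\delta)$.}
\end{equation}
The next lemma collects what we need to know about a single completed iteration.

\begin{lemma}\label{lem:one}
Let Assumptions~\ref{as:X}--\ref{as:sd} hold. Then
\begin{enumerate}
\item[(a)] $(\varpi_t+\Delta_t)\Delta_t\lesssim p_t$ in every iteration, and in particular $p_t>0$;
\item[(b)] $p_t\lesssim\Delta_t^2$ in every contracting iteration;
\item[(c)] $\varpi_t\lesssim\Delta_t$ in every iteration that reduces the radius.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $g_t\ge\ec$, then $\varpi_t+\Delta_t\le1+\Dub\lesssim g_t$. If $g_t<\ec$, then Step~2 ends with a certified model and with $\Delta_t\le\mu g_t$, whether or not the routine is called (recall $\beta<\mu$). By \eqref{eq:err} we again have $\varpi_t+\Delta_t\lesssim g_t$. In particular $\Delta_t\lesssim\min\{g_t/(cH),\Delta_t\}$. Multiply these two inequalities and use \eqref{eq:sd}.

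(b) The model is certified, so the error $e=f-m_t$ satisfies $\norm{e(x_t)}\le\epsilon\Delta_t^2$ and $\norm{De(x_t)}\le\dot\epsilon\Delta_t$. By Assumptions~\ref{as:f} and~\ref{as:hess}, $De$ is Lipschitz on the convex set $B_t$, uniformly in $t$. Taylor's formula gives $|\Phi-\Phim_t|\le\norm e\lesssim\Delta_t^2$ on $B_t$. Since $\rho_t<\nu_{++}$,
\[
(1-\nu_{++})\,p_t< p_t-\bigl(\Phi(x_t)-\Phi(x_t^+)\bigr)\le2\max_{B_t}|\Phi-\Phim_t|\lesssim\Delta_t^2 .
\]

(c) For a contracting iteration, combine (a) and (b). If $\Delta_t<\Delta_t^*$, then \eqref{eq:reset} gives $g_t\le\Delta_t/\beta$, and \eqref{eq:err} applies.
\end{proof}

We can now prove the main theorem of \cite{BP}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:X}--\ref{as:sd} hold. If a call of the criticality routine does not terminate, then the current iterate is Pareto critical. Otherwise
\[
\lim_{t\to\infty}\varpi(x_t)=0,
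\]
and every accumulation point of the iterates is Pareto critical.
\end{theorem}

\begin{proof}
If the routine does not terminate at $x_t$, then \eqref{eq:err} gives $\varpi_t\le(1/\mu+\dot\epsilon)\delta$ for arbitrarily small $\delta$, so $\varpi_t=0$. Suppose now that all calls terminate, and let $\T$ be the set of successful or contracting iterations. Consecutive model-improving iterations never call the routine and so share one trust region. Hence $\T$ is infinite by Assumption~\ref{as:improve}.

\smallskip
\emph{The predicted reductions are summable over $\T$.} In a contracting iteration, $\Delta_{t+1}\le\gamma_\downarrow\Delta_t$. By Lemma~\ref{lem:one}(b) there is a constant $a>0$ such that
\[
p_t\le a\,(\Delta_t^2-\Delta_{t+1}^2)\qquad\text{for contracting }t.
\]
In a successful iteration, $\nu_{++}p_t\le\Phi(x_t)-\Phi(x_{t+1})$, and $\Delta_{t+1}^2\le\gamma_\uparrow^2\Delta_t^2\lesssim p_t$ by Lemma~\ref{lem:one}(a). So there is a constant $b>0$ such that
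\[
p_t+a\Delta_{t+1}^2\le b\,\bigl(\Phi(x_t)-\Phi(x_{t+1})\bigr)\qquad\text{for successful }t.
\]
The values $\Phi(x_t)$ never increase, because $\nu_+\ge0$. Thus $V_t=a\Delta_t^2+b\,\Phi(x_t)$ decreases by at least $p_t$ when $t\in\T$, and it does not increase when $t\notin\T$. As $V_t$ is bounded below, Lemma~\ref{lem:one}(a) yields
\begin{equation}\label{eq:sum}
\sum_{t\in\T}(\varpi_t+\Delta_t)\Delta_t\lesssim\sum_{t\in\T}p_t<\infty .
\end{equation}

\emph{The limit exists.} For $t\notin\T$ we have $\varpi_{t+1}=\varpi_t$. For $t\in\T$, Lemma~\ref{lem:lip}(b) gives $|\varpi_{t+1}-\varpi_t|\le L\Delta_t$, and hence
\[
|\varpi_{t+1}^2-\varpi_t^2|\le L\Delta_t\,(2\varpi_t+L\Delta_t).
\]
By \eqref{eq:sum} these differences are summable, so $\varpi_t$ converges.

\smallskip
\emph{The limit is zero.} By \eqref{eq:sum}, the positive numbers $\Delta_t$ tend to zero along $\T$. Therefore infinitely many iterations reduce the radius. They belong to $\T$, and along them $\varpi_t\lesssim\Delta_t\to0$ by Lemma~\ref{lem:one}(c). The claim about accumulation points follows from the continuity of $\varpi$ on the closed set $\X$.
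\end{proof}

\subsection{Convergence Without the Criticality Step}\label{sec:nocrit}

Algorithm~\ref{alg} requires $\ec>0$, but \cite{BP} also discusses the choice $\ec=0$, which switches Step~2 off. In that case all models are taken to be fully linear, and the relative error bound \cite[Assumption~4]{BP} is imposed: for some $\kappa_\omega>0$ and all $t$,
\begin{equation}\label{eq:rel}
\bigl|\omega(x_t,Dm_t(x_t))-\omega(x_t)\bigr|\le\kappa_\omega\,\omega(x_t,Dm_t(x_t)).
\end{equation}
This variant reduces to Theorem~\ref{thm}, even if some models are not fully linear.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:X}--\ref{as:sd} and \eqref{eq:rel} hold. If $\ec=0$ and $\nu_+>0$, then $\varpi(x_t)\to0$.
\end{corollary}

\begin{proof}
From \eqref{eq:rel} we get $\varpi_t\le(1+\kappa_\omega)g_t$. If $x_{t+1}\ne x_t$, then $\rho_t\ge\nu_+$. Using $u^2-v^2\le2u(u-v)$ and \eqref{eq:sd}, we obtain in this case
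\[
\varpi_t^2-\varpi_{t+1}^2\le\varpi_t\min\{\varpi_t,2L\Delta_t\}\lesssim p_t\lesssim\Phi(x_t)-\Phi(x_{t+1}).
\]
So for a suitable $C$, both $C\Phi(x_t)-\varpi_t^2$ and $\Phi(x_t)$ are nonincreasing and bounded below. Hence $\varpi_t$ converges. If the limit were positive, we would have $g_t\ge\varepsilon$ for some $\varepsilon>0$ and all large $t$. A tail of the run would then be a run of Algorithm~\ref{alg} with $\ec=\varepsilon$, contradicting Theorem~\ref{thm}.
\end{proof}

\section{An Example}\label{sec:ex}

The only combination not yet covered is $\ec=\nu_+=0$. It lies outside the parameter range of Algorithm~\ref{alg}, and the conclusion is false for it. The phenomenon was discovered by Yuan \cite{Yuan} for classical trust region methods. The freedom in the choice of trial points allows a short example here.

Take $k=n=1$, $\X=[-1,2]$ and $f(x)=x^4-x^3$, and let $m_t$ be the first-order Taylor polynomial of $f$ at $x_t$. These models are fully linear on every trust region and satisfy \eqref{eq:rel}. Assumption~\ref{as:hess} holds with any $H$, and we choose $cH>1$. Let
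\[
\ec=\nu_+=0,\qquad \nu_{++}=\gamma_{\downdownarrows}=\gamma_\downarrow=\tfrac12,\qquad \gamma_\uparrow=4,\qquad \Delta_0^*=\Dub=12 .
\]
For $u\in(0,1]$ we have $f(1)<f(-u)<f(2)$, so there is a $z\in(1,2)$ with $f(z)=f(-u)$. Consider the three steps
\[
-u\ \longrightarrow\ z\ \longrightarrow\ -u\ \longrightarrow\ -u/2
\]
with radii $12$, $6$ and $3$. Each of the three trust regions equals $\X$.

We have $-7u\le f'(-u)<0$ and $f'(z)>1$, and always $g_t\le\min\{1,|f'(x_t)|\}$. Thus each step points in the direction of $-f'(x_t)$ and has length at least $g_t/14$. It follows that $p_t\ge g_t^2/14$, so \eqref{eq:sd} holds with $\kappa=1/14$.

The first two steps have $\rho_t=0$. They are accepted, and each halves the radius. The third has
\[
\rho_t=\frac{15u+14}{32u+24}>\frac12 ,
\]
so it is successful and the radius returns to $12$. The pattern can therefore be repeated with $u=1,\frac12,\frac14,\dots$. Since $\varpi(z)=1$, every third iterate has criticality $1$.

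\section{Conclusion}\label{sec:concl}

The convergence theorem of Berkemeier and Peitz follows from the Lipschitz continuity of $\varpi$, three estimates for a single iteration, and the series \eqref{eq:sum}. The proof needs no case distinction on the number of successful iterations, no lower bound on the radius, and no comparison of distant iterates. Summing the differences $\varpi_s^2-\varpi_{s+1}^2$ over $s\ge t$ also gives a quantitative form of the theorem, namely $\varpi(x_t)^2\lesssim V_t-\lim_sV_s$ for every $t$.

The multiobjective structure and the constraints enter only through Lemmata~\ref{lem:lip} and~\ref{lem:one}. We therefore expect the same argument to shorten the analysis of other trust region methods whose criticality measure is Lipschitz continuous.

\end{document}
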